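# Block stochastic gradient descent for an elliptic inverse source problem: concentration of the error on the block interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Block stochastic gradient descent (Block SGD) keeps one partition of the data throughout the iteration. We ask whether the cuts between the blocks leave a trace in the reconstruction. For the elliptic inverse source problem, we prove that they asymptotically carry all of the error. The rescaled squared error converges almost surely to an explicit random measure on the interfaces, and the corresponding rate forces the blocks to have locally finite perimeter. Away from the interfaces the convergence exponent more than doubles, and we determine it exactly. For noise of level $\delta$, the best global rate is $\delta^{5/9}$, however smooth the solution, while the interior rate is better than $\delta^{5/7}$.

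**Keywords:** block stochastic gradient descent; ill-posed problems; exact asymptotics; sets of finite perimeter; interior estimates

## 1. Introduction

Error estimates for linear ill-posed problems convert a source condition on the solution into a bound for the norm of the error [2]. When the unknown is an image, one also wants to know where the error is located, since an error concentrated along a curve can be mistaken for a feature of the solution.

Consider the recovery of $x^\dagger$ from
$$y^\delta=Ax^\dagger+\xi,\qquad \|\xi\|\le\delta. \tag{1.1}$$
Wang, Chen, Cheng and Jiang [1] split the data space into $l$ orthogonal blocks, with projections $Q_j$ and sizes $r_j$, and study the Block SGD iteration
$$x_{k+1}^\delta=x_k^\delta-\frac{\eta_k}{r_{i_k}}A^*Q_{i_k}(Ax_k^\delta-y^\delta). \tag{1.2}$$
The indices $i_k$ are independent and uniform on $\{1,\dots,l\}$. Their main test case is the recovery of the source in a Poisson equation.

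**Remark 1.1.** The partition enters the bounds of [1] through the number and the sizes of the blocks. In contrast to mini-batch SGD, however, the blocks are never redrawn, so their boundaries stay in place. Our question is whether these boundaries show in the reconstruction.

The regularizing property of SGD was established in [3] and extended to general source conditions in [4]. The optimal rate $\delta^{1/2}$ at source index $1/2$ was obtained in [5], through a dual form of the iteration that we also use. Higher rates were proved in [6] for small step sizes and matrices with orthogonal rows. Optimal rates under the discrepancy principle, below a saturation level, were recently obtained in [7]. For noiseless regression, Berthier, Bach and Gaillard [8] showed that rough features limit the rate of SGD, and determined the exponent up to an arbitrarily small loss. The choice of partition is known to influence convergence through the norms and the coherence of the blocks [9, 10]. These works concern global norms. To our knowledge, the spatial distribution of the error has not been studied.

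On the deterministic side, the closest work is that of Velikanov and Yarotsky [11]. They derived a surface integral for the loss of gradient flow when the target jumps across a smooth surface. Related limits for the heat semigroup and the Fourier transform of functions of bounded variation, with characterizations of finite perimeter, appear in [12–14]. In our problem the solution may be analytic. The jumps are random, and the algorithm creates them.

We show that almost every run of Block SGD agrees, to leading order, with a Landweber iteration started from a random point, whose source element jumps across the interfaces. This yields an almost sure perimeter law, together with a converse. We then determine the much smaller error inside the blocks.

Section 2 states the results, Section 3 provides the deterministic tools, and Section 4 contains the proofs. Section 5 works out examples.

## 2. Main results

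Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. Let $\mathcal X=L^2(\Omega)$, with norm $\|\cdot\|$, and let $A=(-\Delta)^{-1}$ with Dirichlet boundary conditions. This is the problem of [1, Section 5.1] before discretization.

Fix a measurable partition $E_1,\dots,E_l$ of $\Omega$ into $l\ge2$ sets of positive measure. Let $Q_j$ be multiplication by $1_{E_j}$, and let $r_j=|E_j|$, the counterpart of the number of nodes in a block. We write $x_k$ for the iterates (1.2) with exact data, started at a deterministic $x_1=x_1^\delta$, and set
$$e_k=x_k-x^\dagger,\qquad R_k=Ae_k,\qquad t_k=\sum_{m=1}^k\eta_m,\qquad \rho_j=lr_j .$$

**Assumption 2.1** (Step-size condition). *We have $\eta_k=c_0k^{-\alpha}$, where $\alpha\in(0,1)$, $c_0>0$ and $c_0\|Q_jA\|^2\le r_j$ for all $j$.*

**Assumption 2.2** (Source condition). *We have $e_1=A^*Aw$ for some $w\in\mathcal X$.*

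**Assumption 2.3** (Perimeter condition). *Each $E_j$ has finite perimeter in $\mathbb R^d$.*

**Remark 2.4.** Assumption 2.2 covers the conditions $e_1\in\mathcal R((A^*A)^p)$ for all $p\ge1$. Assumption 2.3 holds for polyhedral and Lipschitz blocks.

Under Assumption 2.3, let $\partial^*$ denote the reduced boundary and $\sigma$ the $(d-1)$-dimensional Hausdorff measure. The interfaces are
$$\Sigma_{ij}=\Omega\cap\partial^*E_i\cap\partial^*E_j,\qquad \Sigma=\bigcup_{i<j}\Sigma_{ij}.$$
We call the problem *nondegenerate* if $\int_\Sigma R_1^2\,d\sigma>0$. Put
$$c_*=\frac{\Gamma(5/4)}{2^{5/4}\pi},\qquad \kappa_{ij}=\frac1{(\rho_i^{1/4}+\rho_j^{1/4})(\rho_i^{1/2}+\rho_j^{1/2})}.$$

**Theorem 2.5** (Perimeter law). *Let Assumptions 2.1–2.3 hold. For $i\neq j$, the series*
$$J_{ij}=(\rho_i-\rho_j)Aw-l\sum_{m=1}^\infty\eta_m\big(1_{\{i_m=i\}}-1_{\{i_m=j\}}\big)R_m$$
*converges in $C(\overline\Omega)$, almost surely and in mean square. For every $\phi\in C(\overline\Omega)$,*
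$$t_k^{5/4}\int_\Omega\phi\,|x_k-x^\dagger|^2\ \longrightarrow\ c_*\sum_{i<j}\kappa_{ij}\int_{\Sigma_{ij}}\phi\,J_{ij}^2\,d\sigma \tag{2.1}$$
*almost surely and in $L^1(\mathbb P)$. Moreover,*
$$t_k^{5/4}\|\mathbb Ex_k-x^\dagger\|^2\to c_*\sum_{i<j}\kappa_{ij}(\rho_i-\rho_j)^2\int_{\Sigma_{ij}}(Aw)^2\,d\sigma, \tag{2.2}$$
$$t_k^{5/4}\,\mathbb E\|x_k-\mathbb Ex_k\|^2\to 2lc_*\sum_{i<j}\kappa_{ij}\sum_{m=1}^\infty\eta_m^2\,\mathbb E\int_{\Sigma_{ij}}R_m^2\,d\sigma. \tag{2.3}$$
*The last limit is finite, and it is positive if the problem is nondegenerate.*

Thus the stochastic error is asymptotically a weighted perimeter of the partition. The next result shows that rougher partitions cannot do better. Let $\Omega_1$ be the open set $\{R_1\ne0\}\subset\Omega$.

**Theorem 2.6** (Converse). *Let Assumptions 2.1 and 2.2 hold, with an arbitrary measurable partition.*

(i) *If $\mathbb E\|x_k-\mathbb Ex_k\|^2=O(t_k^{-5/4})$, then every $E_j$ has locally finite perimeter in $\Omega_1$.*

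(ii) *If $\mathbb E\|x_k-\mathbb Ex_k\|^2=o(t_k^{-5/4})$, then every connected component of $\Omega_1$ lies in a single block, up to a null set.*

Inside a block, the error has a different order.

**Theorem 2.7** (Interior rate). *Let Assumptions 2.1–2.3 hold. Let $U$ be an open subset of one block, and let $K\subset U$ be compact with nonempty interior. Suppose that $e_1\in H^{4p}_{\rm loc}(U)$ for an integer $p\ge\frac{5-3\alpha}{4(1-\alpha)}$. Then*
$$\mathbb E\|x_k-x^\dagger\|_{L^2(K)}^2\le C\eta_kt_k^{-5/2}.$$
*If the problem is nondegenerate, the reverse inequality holds for all large $k$ with another positive constant.*

**Corollary 2.8** (Noisy data). *Under Assumptions 2.1–2.3 and nondegeneracy,*
$$\inf_k\sup_{\|\xi\|\le\delta}\big(\mathbb E\|x_k^\delta-x^\dagger\|^2\big)^{1/2}\asymp\delta^{5/9}\qquad(\delta\to0).$$
*Under the hypotheses of Theorem 2.7, the choice $k\asymp\delta^{-4/(7-5\alpha)}$ gives*
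$$\big(\mathbb E\|x_k^\delta-x^\dagger\|_{L^2(K)}^2\big)^{1/2}\le C\delta^{\frac{5-3\alpha}{7-5\alpha}}.$$

**Remark 2.9.** These statements concern the continuous problem and a fixed partition. We do not treat finite meshes or constant step sizes. Throughout, $c,C>0$ may depend on the problem, the partition and fixed auxiliary sets or functions, but not on $k$ or $\delta$.

## 3. Technical results

The range of $A$ is $\mathcal V=\{f\in H_0^1(\Omega):\Delta f\in L^2(\Omega)\}$. It is invariant under multiplication by functions in $C^\infty(\mathbb R^d)$, and its elements satisfy $\|\nabla f\|^2\le\|f\|\|\Delta f\|$. Since $d\le3$, $A$ maps $\mathcal X$ boundedly into
$$\mathcal Z=H_0^1(\Omega)\cap C_0(\Omega),\qquad \|g\|_{\mathcal Z}=\|\nabla g\|+\|g\|_\infty;$$
see [15, Theorems 8.16 and 8.30]. Truncation at a small level and mollification show that $C_c^\infty(\Omega)$ is dense in $\mathcal Z$.

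Let $W=\sum_j\rho_j^{-1}1_{E_j}$, and let $H$ be $L^2(\Omega)$ with the equivalent inner product $(u,v)_H=(Wu,v)$. The operator $S=AW:H\to\mathcal X$ has adjoint $A$. Set
$$\bar B=SS^*=AWA,\qquad T=S^*S=A^2W.$$
Both are compact, positive and injective, and $\bar B$ is the averaged operator of [1]. Put $\mathcal P_m^k(\lambda)=\prod_{n=m}^k(1-\eta_n\lambda)$, with empty products equal to one, and abbreviate $\mathcal P_m^k=\mathcal P_m^k(T)$. Assumption 2.1 gives $c_0\|T\|\le1$, so
$$0\le\mathcal P_{m+1}^k(\lambda)\le e^{-(t_k-t_m)\lambda}\qquad(0\le\lambda\le\|T\|).$$

### 3.1. Elementary inequalities

Call $m\le k$ *early* if $t_m\le t_k/2$, and *late* otherwise. Since $t_k\sim c_0k^{1-\alpha}/(1-\alpha)$, late indices satisfy $\eta_m\le C\eta_k$.

**Lemma 3.1.** *For nonincreasing $\varphi\ge0$, $\theta,\theta'>1$ and $n\le k$,*
$$\sum_{m\le k}\eta_m\varphi(t_k-t_m)\le c_0\varphi(0)+\int_0^\infty\varphi, \tag{3.1}$$
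$$\sum_{m=n}^k\eta_m^2t_m^{-\theta}(1+t_k-t_m)^{-\theta'}\le C\big(\eta_nt_k^{-\theta'}+\eta_kt_k^{-\theta}\big), \tag{3.2}$$
*with $C$ independent of $n$. For an operator with $\|G\|\le1$ and any vectors $v,b$,*
$$\|v-G^*(Gv-b)\|^2\le\|v\|^2+\|b\|^2. \tag{3.3}$$

*Proof.* The sum in (3.1) is an upper Riemann sum of mesh at most $c_0$, so it exceeds the lower sum by at most $c_0\varphi(0)$. For (3.2), use $\sum_m\eta_mt_m^{-\theta}<\infty$ on the early indices and (3.1) on the late ones. The left side of (3.3) is at most
$$\|v\|^2-2(Gv,Gv-b)+\|Gv-b\|^2=\|v\|^2-\|Gv\|^2+\|b\|^2.\qquad\square$$

### 3.2. A spectral smoothness class

For $u\in H$, let $\mu_u$ be its spectral measure with respect to $T$. Define the possibly infinite norm
$$[u]=\sup_{\lambda>0}\lambda^{-1/8}\mu_u([0,\lambda])^{1/2}.$$
Let $\lambda_n=16^{-n}\|T\|$ for $n\ge0$, and let $\Pi_n$ be the spectral projection of $T$ onto $(\lambda_{n+1},\lambda_n]$. Summation over these intervals gives
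$$\int\lambda^\theta e^{-s\lambda}\,d\mu_u\le C[u]^2(1+s)^{-\theta-1/4}\qquad(\theta,s\ge0). \tag{3.4}$$
Since $\|\Delta Tv\|=\|Sv\|=\|T^{1/2}v\|_H$, we also have
$$\|\Delta\Pi_nu\|\le C4^n\|\Pi_nu\|,\qquad\|\nabla\Pi_nu\|\le C2^n\|\Pi_nu\|. \tag{3.5}$$
In the next lemma, functions are extended by zero and $\tau_h$ denotes translation by $h$.

**Lemma 3.2.** (i) *If $E_j$ has finite perimeter, then $[Q_jg]\le C\|g\|_{\mathcal Z}$. In particular, $[Q_jAx]\le C\|x\|$.*

(ii) *If $\mu_u([0,\lambda])=O(\lambda^{1/4})$ as $\lambda\to0$, then $\|\tau_hu-u\|_{L^2(\mathbb R^d)}^2=O(|h|)$ as $h\to0$. The same holds with $o$ in place of $O$.*

*Proof.* (i) Let $\|g\|_{\mathcal Z}=1$, $u=Q_jg$ and $0<\varepsilon\le1$. The bound $\|\tau_h1_{E_j}-1_{E_j}\|_{L^1}\le C|h|$ gives $\|\tau_hu-u\|_{L^2}\le C\varepsilon^{1/2}$ for $|h|\le\varepsilon$. Set $u$ to zero within distance $2\varepsilon$ of $\partial\Omega$. This changes $u$ by $O(\varepsilon^{1/2})$ in $L^2$, because $\Omega$ is Lipschitz.

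Mollifying at scale $\varepsilon$ now produces $f\in C_c^\infty(\Omega)$ with $\|u-f\|\le C\varepsilon^{1/2}$ and $\|\Delta f\|\le C\varepsilon^{-3/2}$. The second bound uses that the Laplacian of the mollifier has mean zero. As $f=S^*(-\Delta f)$,
$$\mu_u([0,\varepsilon^4])^{1/2}\le\|u-f\|_H+\varepsilon^2\|\Delta f\|\le C\varepsilon^{1/2}.$$

(ii) Write $\|\Pi_nu\|=2^{-n/2}b_n$, where $b_n$ is bounded or tends to zero, respectively. By (3.5),
$$\|\tau_hu-u\|_{L^2}\le C\sum_n\min(1,2^n|h|)\,2^{-n/2}b_n,$$
which gives both claims. $\square$

### 3.3. Resolvent estimates

In this subsection all spaces are complexified. Let $D=\{z:|\arg z|\le\pi/4,\ |z|\le2\|T\|\}$. For every polynomial $P$,
$$SP(T)=\frac1{2\pi\mathrm i}\int_{\partial D}P(z)\,S(z-T)^{-1}dz. \tag{3.6}$$
The integral converges because $\|S(z-T)^{-1}\|\le C|z|^{-1/2}$, and on each eigenvector the identity is Cauchy's formula. For $z\in D$ and $0\le m\le k$, with $t_0=0$,
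$$\prod_{n=m+1}^k\big(|1-\eta_nz|^2+2l\eta_n^2|z|^2\big)\le Ce^{-(t_k-t_m)|z|}. \tag{3.7}$$
Indeed, the $n$th factor is at most $1-\sqrt2\eta_n|z|+(2l+1)\eta_n^2|z|^2$, which is at most $e^{-\eta_n|z|}$ beyond a fixed index.

On $\mathcal V$, define $a_z(f,\varphi)=(Wf,\varphi)-z(\Delta f,\Delta\varphi)$. Direct substitution shows that
$$f=T(T-z)^{-1}u\ \Longrightarrow\ a_z(f,\varphi)=(Wu,\varphi),\quad-\Delta f=S(T-z)^{-1}u, \tag{3.8}$$
$$f=(T-z)^{-1}Ax\ \Longrightarrow\ a_z(f,\varphi)=-(x,\Delta\varphi),\quad-\Delta f=(\bar B-z)^{-1}x. \tag{3.9}$$
The next lemma uses the exponential weights of Combes and Thomas [16].

**Lemma 3.3.** *Let $z\ne0$ and $\varepsilon=|z|^{1/4}$.*

(i) *There is $\gamma>0$ such that, if $|\arg z|\ge\pi/4$ and $\psi\in C^\infty(\mathbb R^d)$ is positive with $\varepsilon|\nabla\psi|+\varepsilon^2|\Delta\psi|\le\gamma\psi$, then*
$$\|\psi f\|^2+\varepsilon^2\|\psi\nabla f\|^2+\varepsilon^4\|\psi\Delta f\|^2\le C|a_z(f,\psi^2f)|\qquad(f\in\mathcal V).$$

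(ii) *For real $\phi\in C^\infty(\mathbb R^d)$ and $z\in\partial D$,*
$$\|\phi S(T-z)^{-1}-S(T-z)^{-1}\phi\|\le C|z|^{-1/4}.$$

(iii) *Let $\chi\in C^\infty(\mathbb R^d)$ vanish near a compact set $K\subset\Omega$, and let $q>0$. If $x$ is supported in $K$ and $z\in\partial D$, then $f=(T-z)^{-1}Ax$ satisfies*
$$\|\chi\Delta f\|+\|\Delta(\chi f)\|\le C|z|^q\|x\|.$$

*Proof.* (i) Put $n_0=\|\psi f\|$, $n_1=\varepsilon\|\psi\nabla f\|$ and $n_2=\varepsilon^2\|\psi\Delta f\|$, and take $\gamma\le1$. Integration by parts gives $n_1^2\le n_0n_2+2\gamma n_0n_1$, so $n_1\le C(n_0+n_2)$. By the product rule, $a_z(f,\psi^2f)$ differs from $\|\psi f\|_H^2-z\|\psi\Delta f\|^2$ by at most $C\gamma n_2(n_0+n_1)$. The latter expression has modulus at least $c(n_0^2+n_2^2)$, by the condition on $\arg z$. Choose $\gamma$ small.

On the circular part of $\partial D$, assertions (ii) and (iii) merely state boundedness. We may therefore assume $|\arg z|=\pi/4$.

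(ii) Write $\|f\|_\varepsilon=\|f\|+\varepsilon\|\nabla f\|+\varepsilon^2\|\Delta f\|$. Let $f$ and $f'$ correspond to $u$ and $\phi u$ in (3.8). Part (i) with $\psi=1$ gives $\|f\|_\varepsilon\le C\|u\|$. The commutator $[\Delta,\phi]$ has order one, so
$$|a_z(\phi f-f',\varphi)|=|z|\,\big|(\Delta f,[\Delta,\phi]\varphi)-([\Delta,\phi]f,\Delta\varphi)\big|\le C\varepsilon\|u\|\|\varphi\|_\varepsilon.$$
Hence $\|\phi f-f'\|_\varepsilon\le C\varepsilon\|u\|$, and therefore $\|\phi\Delta f-\Delta f'\|\le C\varepsilon^{-1}\|u\|$.

(iii) Choose $\vartheta$ with $1-\vartheta\in C_c^\infty(\Omega)$, equal to $0$ near $K$ and to $1$ on $\operatorname{supp}\chi$. For small $\gamma'>0$, the weight $\psi=e^{\gamma'\vartheta/\varepsilon}$ is admissible in (i). By (3.9), $|a_z(f,\psi^2f)|\le\|x\|\|\psi\Delta f\|$. The quantity to be estimated is thus at most $C\varepsilon^{-4}e^{-\gamma'/\varepsilon}\|x\|$. $\square$

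### 3.4. The spectral measure of a function with jumps

Let Assumption 2.3 hold. We use the following facts from [17, Theorems 3.59 and 4.17], where $\nu_i$ is the inner normal of $E_i$.

- We have $D1_{E_i}=\nu_i\,\sigma|_{\partial^*E_i}$.
- At each $\zeta\in\partial^*E_i$, the sets $(E_i-\zeta)/\varepsilon$ converge locally in measure to the half-space with inner normal $\nu_i(\zeta)$.
- Up to a $\sigma$-null set, $\Omega\cap\partial^*E_i$ is the disjoint union of the $\Sigma_{ij}$, $j\ne i$, and $\nu_j=-\nu_i$ on $\Sigma_{ij}$.

Let $\mathcal G$ consist of the functions $u=\sum_jQ_jg_j$ with $g_j\in\mathcal Z$. On $\mathcal G$, define
$$\mathcal E(u,u')=\sum_{i<j}\kappa_{ij}\int_{\Sigma_{ij}}(g_i-g_j)(g_i'-g_j')\,d\sigma,\qquad\mathcal E(u)=\mathcal E(u,u).$$
The next proof follows the scheme used for the heat kernel in [12, 14]: integration by parts, blow-up, and a Tauberian theorem. Here the coefficient $W$ jumps on the same set as $u$, so the blow-up is a transmission problem.

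**Lemma 3.4.** *For $u\in\mathcal G$, we have $\lambda^{-1/4}\mu_u([0,\lambda])\to\frac4\pi\mathcal E(u)$ as $\lambda\to0$.*

*Proof.* (Step 1) We first aim at
$$\Phi_\varepsilon(u):=\frac1\varepsilon\int\frac{\varepsilon^4}{\lambda+\varepsilon^4}\,d\mu_u(\lambda)\longrightarrow\sqrt2\,\mathcal E(u)\qquad(\varepsilon\to0). \tag{3.10}$$
The nonnegative quadratic forms $\Phi_\varepsilon$ satisfy $\Phi_\varepsilon(u)\le C[u]^2\le C\sum_j\|g_j\|_{\mathcal Z}^2$. By density, we may assume $g_j\in C_c^\infty(\Omega)$.

Let $f_\varepsilon=T(T+\varepsilon^4)^{-1}u$. By (3.8), $\varepsilon^4\Delta^2f_\varepsilon=W(u-f_\varepsilon)$. Apply Lemma 3.3(i) with $z=-\varepsilon^4$ and the weights $\exp(-\gamma'(1+|\cdot-\zeta|^2/\varepsilon^2)^{1/2})$. It gives $\|\psi f_\varepsilon\|\le C\|\psi u\|\le C\varepsilon^{d/2}$, uniformly in the centre $\zeta$.

Consequently, the rescaled functions $F_\varepsilon=f_\varepsilon(\zeta+\varepsilon\,\cdot)$ are uniformly bounded in $L^2$ on unit balls. Interior estimates for $\Delta^2$ bound them successively in $H^4$, in $L^\infty$ and in $W^{4,6}\subset C^{3,1/2}$ on smaller balls. These bounds are uniform at distance at least one from the rescaled boundary. In particular $\nabla\Delta f_\varepsilon$ is continuous, and
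$$\Phi_\varepsilon(u)=\varepsilon^3\int u\,\Delta^2f_\varepsilon=-\int\varepsilon^3\nabla\Delta f_\varepsilon\cdot dDu, \tag{3.11}$$
where
$$Du=\sum_jQ_j\nabla g_j\,d\zeta+\sum_{i<j}(g_i-g_j)\nu_i\,\sigma|_{\Sigma_{ij}}.$$
The integrand $\varepsilon^3\nabla\Delta f_\varepsilon(\zeta)=\nabla\Delta F_\varepsilon(0)$ is uniformly bounded on the support of $Du$ for small $\varepsilon$.

(Step 2) Fix $\zeta\in\Omega$ which is a density point of a block or lies in some $\Sigma_{ij}$. The rescalings of $W$ and $u$ converge locally in measure to limits $W_0$ and $u_0$. Every $C^3_{\rm loc}$ limit point $F$ of $F_\varepsilon$ is bounded, together with its derivatives up to order three, and solves
$$\Delta^2F+W_0F=W_0u_0\quad\text{in }\mathbb R^d.$$
Such a solution is unique: apply the computation of Lemma 3.3(i) to the difference of two solutions, with an exponentially decaying weight.

At a density point, $F$ is therefore constant. At $\zeta\in\Sigma_{ij}$,
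$$F(\zeta')=g_j(\zeta)+(g_i-g_j)(\zeta)\,G(\zeta'\cdot\nu_i),$$
where $G\in C^3(\mathbb R)$ is bounded and solves $\rho_iG''''+G=1$ on $(0,\infty)$ and $\rho_jG''''+G=0$ on $(-\infty,0)$.

Put $a=\rho_i^{1/4}$, $b=\rho_j^{1/4}$ and $G_n=G^{(n)}(0)$. Factoring the two equations shows that a solution is bounded precisely when
$$\begin{aligned}a^2G_2+\sqrt2aG_1+G_0&=1,&\qquad a^2G_3+\sqrt2aG_2+G_1&=0,\\ b^2G_2-\sqrt2bG_1+G_0&=0,& b^2G_3-\sqrt2bG_2+G_1&=0.\end{aligned}$$
The right pair gives $G_2=-(a-b)G_3/\sqrt2$ and $G_1=-abG_3$. The left pair then determines $G_0$ and gives
$$G_3=-\frac{\sqrt2}{(a+b)(a^2+b^2)}=-\sqrt2\kappa_{ij}.$$
Dominated convergence in (3.11) proves (3.10).

(Step 3) If $\mathcal E(u)=0$, use $\mu_u([0,\varepsilon^4])\le2\varepsilon\Phi_\varepsilon(u)$. Otherwise we use Karamata's theorem [18, Section XIII.5]. If the Laplace transform of a positive measure is asymptotic to $Cs^{-\theta}$, $\theta>0$, at $0$ (or at $\infty$), then its distribution function is asymptotic to $C\lambda^\theta/\Gamma(1+\theta)$ at $\infty$ (or at $0$). For a monotone density, this relation may be differentiated.

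By (3.10), the decreasing function $t\mapsto\int e^{-t\lambda}d\mu_u$ has Laplace transform asymptotic to $\sqrt2\mathcal E(u)s^{-3/4}$ as $s\to0$. The function is therefore asymptotic to $\sqrt2\mathcal E(u)t^{-1/4}/\Gamma(3/4)$. A second application of the theorem, with $\Gamma(3/4)\Gamma(5/4)=\sqrt2\pi/4$, finishes the proof. $\square$

## 4. Proof of main results

Assumptions 2.1 and 2.2 are in force throughout this section. Assumption 2.3 is in force except in the proof of Theorem 2.6.

Define $u_1=\sum_j\rho_jQ_jAw$ and $u_{k+1}=u_k-l\eta_kQ_{i_k}R_k$. Then $e_k=Su_k$ and $R_k=Tu_k$. With the centred random operators $N_m=lQ_{i_m}-I$,
$$u_{k+1}=(I-\eta_kT)u_k-\eta_kN_kR_k=\mathcal P_1^ku_1-\sum_{m=1}^k\eta_m\mathcal P_{m+1}^kN_mR_m. \tag{4.1}$$
The terms $N_mR_m$ are martingale differences. As in [1, 3], every bounded deterministic operator $F$ from $H$ to a Hilbert space therefore satisfies
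$$\mathbb E\|Fu_{k+1}\|^2=\|F\mathcal P_1^ku_1\|^2+\sum_{m=1}^k\eta_m^2\,\mathbb E\|F\mathcal P_{m+1}^kN_mR_m\|^2. \tag{4.2}$$
These identities hold for any measurable partition. Under Assumption 2.3, Lemma 3.2(i) also gives
$$[u_1]<\infty,\qquad[N_mR_m]\le C\|e_m\|. \tag{4.3}$$

### 4.1. Approximation and propagation errors

**Lemma 4.1.** *For $u,u'\in\mathcal G$, fixed $n$ and real $\phi\in C^\infty(\mathbb R^d)$,*
$$t_k^{5/4}(T\mathcal P_n^ku,u')_H\to\frac{\Gamma(5/4)}\pi\mathcal E(u,u'),\qquad t_k^{5/4}\|\phi S\mathcal P_1^ku\|^2\to c_*\mathcal E(\phi u).$$

*Proof.* By Lemma 3.4, the functions $s\mapsto t_k^{1/4}\mu_u([0,s/t_k])$ converge to $\frac4\pi\mathcal E(u)s^{1/4}$, and they are bounded by $[u]^2s^{1/4}$. Also $\mathcal P_n^k(s/t_k)\to e^{-s}$ locally uniformly, with the bound $Ce^{-s}$ on the rescaled spectrum. For $q=1,2$, it follows that
$$t_k^{5/4}\int\lambda\,\mathcal P_n^k(\lambda)^q\,d\mu_u\to\frac{\mathcal E(u)}\pi\int_0^\infty s^{1/4}e^{-qs}ds=\frac{\Gamma(5/4)}{q^{5/4}\pi}\mathcal E(u).$$
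Polarization with $q=1$ gives the first claim. By (3.6), (3.7) and Lemma 3.3(ii),
$$\|\phi S\mathcal P_1^ku-S\mathcal P_1^k(\phi u)\|\le Ct_k^{-3/4}\|u\|=o(t_k^{-5/8}).$$
The case $q=2$, applied to $\phi u$, gives the second claim. $\square$

**Lemma 4.2.** *We have $\sup_{\|\xi\|\le\delta}\mathbb E\|x_{k+1}^\delta-x_{k+1}\|^2\asymp\delta^2t_k$.*

*Proof.* For the upper bound, iterate (3.3) with
$$G=(\eta_k/r_{i_k})^{1/2}Q_{i_k}A,\qquad b=(\eta_k/r_{i_k})^{1/2}Q_{i_k}\xi. \tag{4.4}$$
For the lower bound, let $T\xi=\lambda\xi$ and $\|\xi\|=\delta$. Solving the recursion for the mean gives
$$\|\mathbb E(x_{k+1}^\delta-x_{k+1})\|^2=\lambda^{-1}\big(1-\mathcal P_1^k(\lambda)\big)^2\|\xi\|_H^2.$$
Since $cA^2\le\bar B\le CA^2$, Weyl's law shows that the $n$th eigenvalue of $T$ is of order $n^{-4/d}$. We can therefore choose $\lambda\asymp1/t_k$. $\square$

### 4.2. Stochastic error

**Lemma 4.3.** *We have $\mathbb E\|e_k\|^2\le Ct_k^{-5/4}$.*

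*Proof.* By (4.2) with $F=S$, (4.3) and (3.4),
$$\mathbb E\|e_{k+1}\|^2\le Ct_k^{-5/4}+C\sum_{m\le k}\eta_m^2(1+t_k-t_m)^{-5/4}\,\mathbb E\|e_m\|^2.$$
Put $M_k=\max_{m\le k}t_m^{5/4}\mathbb E\|e_m\|^2$. Separate the terms with $m<n$ and apply (3.2) to the rest. For $k\ge n$ this gives
$$t_{k+1}^{5/4}\mathbb E\|e_{k+1}\|^2\le C_n+C\eta_nM_k,$$
with $C$ independent of $n$. Choosing $n$ with $C\eta_n\le1/2$ shows that $M_k$ is bounded. $\square$

In particular, $\sum_m\eta_m^2\mathbb E\|e_m\|^2<\infty$. The martingale series
$$w_j=\rho_jw-\sum_{m=1}^\infty\eta_m\big(l1_{\{i_m=j\}}-1\big)e_m$$
thus converge in $\mathcal X$, almost surely and in mean square. Define
$$u_\infty=\sum_jQ_jAw_j=u_1-\sum_{m=1}^\infty\eta_mN_mR_m,\qquad\tilde e_{k+1}=S\mathcal P_1^ku_\infty.$$
Then $u_\infty\in\mathcal G$ almost surely, $\mathbb E([u_\infty]^2)<\infty$, and $A(w_i-w_j)=J_{ij}$. The sequence $\tilde e_k$ is the error of the Landweber iteration for $\bar B$ with the random initial error $Su_\infty$.

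**Lemma 4.4.** *We have $t_k^{5/4}\|e_k-\tilde e_k\|^2\to0$ almost surely and in $L^1(\mathbb P)$.*

*Proof.* (Step 1) By (4.1) and orthogonality,
$$\mathbb E\|e_{k+1}-\tilde e_{k+1}\|^2=\sum_{m\le k}\eta_m^2\mathbb E\|S(\mathcal P_{m+1}^k-\mathcal P_1^k)N_mR_m\|^2+\sum_{m>k}\eta_m^2\mathbb E\|S\mathcal P_1^kN_mR_m\|^2.$$
On the spectrum, $0\le1-\mathcal P_1^m(\lambda)\le\min(1,t_m\lambda)$, so
$$\big(\mathcal P_{m+1}^k(\lambda)-\mathcal P_1^k(\lambda)\big)^2\le e^{-2(t_k-t_m)\lambda}\min\{1,(t_m\lambda)^{1/8}\}.$$
Apply (3.4), (4.3) and Lemma 4.3. The early indices contribute at most $Ct_k^{-11/8}\sum_m\eta_m^2t_m^{-9/8}\le Ct_k^{-11/8}$. The late indices and the indices $m>k$ contribute at most $C\eta_kt_k^{-5/4}$. Hence
$$t_k^{5/4}\mathbb E\|e_k-\tilde e_k\|^2\le Ck^{-\theta},\qquad\theta=\min\{\alpha,(1-\alpha)/8\}.$$

(Step 2) Take an integer $q>1/\theta$ and put $k_n=n^q$. The last bound is summable along $k_n$, which gives almost sure convergence along this sequence.

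Let $k_n\le k\le k_{n+1}$, $y=\tilde e_{k_n}$ and $s_n=t_{k_{n+1}}-t_{k_n-1}=o(t_{k_n})$. Iterate (3.3) with $b=-Gy$, first for $G$ as in (4.4) and then for $G=(\eta_kW)^{1/2}A$. This yields
$$\|e_k-y\|^2\le\|e_{k_n}-y\|^2+Cs_n\|Ay\|^2,\qquad\|\tilde e_k-y\|^2\le Cs_n\|Ay\|^2.$$
By (3.4), $\|Ay\|^2\le C[u_\infty]^2t_{k_n}^{-9/4}$. Both right sides are therefore almost surely $o(t_{k_n}^{-5/4})$. $\square$

*Proof of Theorem 2.5.* The series for $J_{ij}$ converges because $A:\mathcal X\to\mathcal Z$ is bounded. For smooth $\phi$, Lemma 4.1 gives
$$t_k^{5/4}\|\phi\tilde e_k\|^2\to c_*\mathcal E(\phi u_\infty)$$
almost surely. The left side is dominated by $C[u_\infty]^2$, so the convergence also holds in $L^1(\mathbb P)$. By Lemma 4.4, we may replace $\tilde e_k$ by $e_k$.

This proves (2.1) for the test functions $\phi^2$. They include the constant $1$, which controls the total masses, and span a dense subspace of $C(\overline\Omega)$. Thus (2.1) holds in general.

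Since $\mathbb Ee_{k+1}=S\mathcal P_1^ku_1$, Lemma 4.1 also gives (2.2). Finally, orthogonality gives the pointwise identity
$$\mathbb EJ_{ij}^2=(\rho_i-\rho_j)^2(Aw)^2+2l\sum_m\eta_m^2\,\mathbb ER_m^2.$$
Take expectations in (2.1) with $\phi=1$ and subtract (2.2) to obtain (2.3). $\square$

For the converse it suffices to examine the first update, an idea also behind the lower bounds in [8].

*Proof of Theorem 2.6.* Fix $j$ and put $u=(lQ_j-I)R_1$. Keeping the term $m=1$ and the event $i_1=j$ in (4.2) gives
$$\mathbb E\|x_{k+1}-\mathbb Ex_{k+1}\|^2\ge\frac{\eta_1^2}l\int\lambda\,\mathcal P_2^k(\lambda)^2d\mu_u.$$
If $c_0\lambda\le1/2$, then $\mathcal P_2^k(\lambda)\ge e^{-2t_k\lambda}$. For small $\lambda$, choose $k$ with $1\le t_k\lambda\le2$. In case (i) we obtain $\mu_u((\lambda/2,\lambda])=O(\lambda^{1/4})$. Since $T$ is injective, summation gives $\mu_u([0,\lambda])=O(\lambda^{1/4})$.

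Now
$$\tau_hu-u=l(\tau_h1_{E_j}-1_{E_j})R_1+(l\tau_h1_{E_j}-1)(\tau_hR_1-R_1),$$
and $R_1\in H_0^1(\Omega)$. Lemma 3.2(ii) therefore yields
$$\int R_1^2\,|\tau_h1_{E_j}-1_{E_j}|=O(|h|).$$
The difference quotients of $1_{E_j}$ are thus bounded in $L^1_{\rm loc}(\Omega_1)$, which proves (i). In case (ii), the same argument shows that they tend to zero. Then $1_{E_j}$ is almost everywhere constant on each component of $\Omega_1$. $\square$

### 4.3. The error away from the interfaces

As in interior estimates for finite elements [19], the distant part of the error acts through a negative norm. Define
$$|R|_*=\sum_{n\ge0}2^{-n/2}\|\Pi_nR\|_H,\qquad\beta_k=\big(\mathbb E|R_k|_*^2\big)^{1/2}.$$
Then $|(R,u)_H|\le C|R|_*[u]$. By Lemma 3.2(i),
$$|(Q_iR,f)_H|\le C|R|_*\|\Delta f\|\qquad(f\in\mathcal V). \tag{4.5}$$

**Lemma 4.5.** *We have $\beta_k\le Ct_k^{-5/4}$.*

*Proof.* By (4.5) and (3.5), $\|\Pi_nN_mR_m\|_H\le C4^n|R_m|_*$. Apply (4.2) with $F=\Pi_nT$. For the late indices, use this bound and (3.1). For the initial term and the early indices, use (4.3) and $\sum_m\eta_m^2\mathbb E\|e_m\|^2<\infty$. We obtain
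$$\mathbb E\|\Pi_nR_{k+1}\|_H^2\le C\lambda_n^22^{-n}e^{-t_k\lambda_{n+1}}+C\eta_k\lambda_n16^n\max_{m\text{ late}}\beta_m^2.$$
Here $\lambda_n16^n=\|T\|$. Moreover, $\sum_n2^{-5n}e^{-ct16^{-n}}\le Ct^{-5/4}$. Minkowski's inequality gives
$$\beta_{k+1}\le Ct_k^{-5/4}+C\eta_k^{1/2}\max_{m\text{ late}}\beta_m.$$
Thus $t_{k+1}^{5/4}\beta_{k+1}\le C+C\eta_k^{1/2}\max_{m\le k}t_m^{5/4}\beta_m$, and the claim follows because $\eta_k\to0$. $\square$

*Proof of Theorem 2.7.* (Step 1) Let $U\subset E_j$. On $E_j$ the operator $N_m$ acts as a scalar, and we separate this part:
$$N_m=n_mI+\tilde N_m,\qquad n_m=l1_{\{i_m=j\}}-1.$$
Then $\mathbb En_m^2\le l$, and $\tilde N_m$ is a combination of the $Q_i$, $i\ne j$, with coefficients bounded by $l$. Introduce independent symmetric signs $\omega_n$, independent of the iteration, and put
$$\Theta_m^k(z)=\prod_{n=m}^k\big(1-\eta_n(1+\sqrt{2l}\,\omega_n)z\big).$$
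By (3.7), $\mathbb E|\Theta_{m+1}^k(z)|^2\le Ce^{-(t_k-t_m)|z|}$ on $D$.

If $F$ depends only on $\omega_{m+1},\dots,\omega_k$, the first identity in (4.1) gives
$$\begin{aligned}\mathbb E\|Fu_{m+1}\|^2&\le\mathbb E\|F(I-\eta_mT)u_m\|^2+2l\eta_m^2\mathbb E\|FTu_m\|^2+2\eta_m^2\mathbb E\|F\tilde N_mR_m\|^2\\&=\mathbb E\|F\Theta_m^m(T)u_m\|^2+2\eta_m^2\mathbb E\|F\tilde N_mR_m\|^2.\end{aligned}$$
Use this for $m=k,\dots,1$ with $F=1_KS\Theta_{m+1}^k(T)$. The result is
$$\mathbb E\|1_Ke_{k+1}\|^2\le\mathbb E\|1_K\Theta_1^k(\bar B)e_1\|^2+2\sum_{m\le k}\eta_m^2\mathbb E\|1_KS\Theta_{m+1}^k(T)\tilde N_mR_m\|^2. \tag{4.6}$$

(Step 2) Choose a real $\chi$ with $1-\chi\in C_c^\infty(U)$ and $\chi=0$ near $K$. Then $Q_i=Q_i\chi$ for $i\ne j$. By duality, Lemma 3.3(iii) and (4.5) give, for $z\in\partial D\setminus\{0\}$ and $i\ne j$,
$$\|1_KS(z-T)^{-1}Q_iR\|\le C|z|^p|R|_*,\qquad\|1_K(z-\bar B)^{-1}\chi\|\le C|z|^p. \tag{4.7}$$
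Insert the first bound in (3.6). Minkowski's inequality and the independence of the signs yield
$$\mathbb E\|1_KS\Theta_{m+1}^k(T)\tilde N_mR_m\|^2\le C\beta_m^2(1+t_k-t_m)^{-2p}.$$
By Lemma 4.5 and (3.2), the sum in (4.6) is at most $C(t_k^{-2p}+\eta_kt_k^{-5/2})$.

In the first term of (4.6), write $e_1=\chi e_1+(1-\chi)e_1$. Since $\chi e_1\in\mathcal V=\mathcal R(S)$, formula (3.6) and the second bound in (4.7) show that this part contributes $O(t_k^{-2p})$.

Every $f\in H^4$ with compact support in $U$ satisfies $f=\bar B(\rho_j\Delta^2f)$. Hence $(1-\chi)e_1\in\mathcal R(\bar B^p)$, and this part contributes $O(t_k^{-2p})$ by the spectral theorem. The condition on $p$ means that $t_k^{-2p}\le C\eta_kt_k^{-5/2}$. This proves the upper bound.

(Step 3) Suppose that the problem is nondegenerate. Choose $i$ such that $R_1$ does not vanish $\sigma$-almost everywhere on $\Omega\cap\partial^*E_i$, and put $L=lQ_i-I$. The functional
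$$x\mapsto\mathcal E(LR_1,LAx)=l^2\sum_{i'\ne i}\kappa_{ii'}\int_{\Sigma_{ii'}}R_1\,Ax\,d\sigma$$
is bounded on $\mathcal X$. It is nonzero because $\mathcal V\supset C_c^\infty(\Omega)$. Write it as $(h,x)$, with $h\ne0$.

We claim that $1_Ke^{-s\bar B}h\ne0$ for some $s\ge0$. Otherwise $1_K\bar B^nh=0$ for all $n$, and polynomial approximation shows that the component $\varphi$ of $h$ in each eigenspace of $\bar B$ vanishes on $K$. If $\lambda>0$ is the eigenvalue, then
$$-\lambda\Delta\varphi=WA\varphi,\qquad-\Delta(A\varphi)=\varphi.$$
So $\Psi=(\varphi,A\varphi)\in H^2_{\rm loc}$ vanishes on an open set and satisfies $|\Delta\Psi|\le C|\Psi|$. By the unique continuation theorem for such systems [20], it vanishes on the connected set $\Omega$. This contradicts $h\ne0$.

Consequently, there are a unit vector $x$ supported in $K$ and a compact interval $I_0\subset[0,\infty)$ of positive length such that $|(h,e^{-s\bar B}x)|\ge c$ for $s\in I_0$.

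(Step 4) Put $x_{m,k}=\mathcal P_{m+1}^k(\bar B)x$. Apply (4.2) to the functional $(S\,\cdot,x)$ and keep the events $i_m=i$. Then apply it to $u_m$ and keep only the first update, on the event $i_1=i$. This gives
$$\begin{aligned}\mathbb E\|1_Ke_{k+1}\|^2&\ge\frac1l\sum_{m=2}^k\eta_m^2\,\mathbb E(Tu_m,LAx_{m,k})_H^2\\&\ge\frac{\eta_1^2}{l^2}\sum_{m=2}^k\eta_m^2\,(T\mathcal P_2^{m-1}LR_1,LAx_{m,k})_H^2.\end{aligned}$$
The functionals $x'\mapsto t_m^{5/4}(T\mathcal P_2^{m-1}LR_1,LAx')_H$ are uniformly bounded, by (3.4) and Lemma 3.2(i). By Lemma 4.1, they converge to $\pi^{-1}\Gamma(5/4)(h,x')$ pointwise, hence uniformly on compact sets.

Restrict the sum to the indices with $t_k-t_m\in I_0$. Uniformly over these, $x_{m,k}-e^{-(t_k-t_m)\bar B}x\to0$ as $k\to\infty$. For large $k$, each squared inner product is therefore at least $ct_k^{-5/2}$, and the weights $\eta_m^2$ sum to at least $\eta_k|I_0|/2$. This proves the lower bound. $\square$

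### 4.4. Convergence rates for noisy data

*Proof of Corollary 2.8.* Theorem 2.5 gives $\mathbb E\|e_k\|^2\asymp t_k^{-5/4}$ for large $k$. This extends to all $k$, because $\|e_k\|$ is nonincreasing by (3.3).

The difference $x_k^\delta-x_k$ is linear in $\xi$, so averaging the squared errors for $\xi$ and $-\xi$ removes the cross term. Together with Lemma 4.2, this gives
$$\sup_{\|\xi\|\le\delta}\mathbb E\|x_{k+1}^\delta-x^\dagger\|^2\asymp t_k^{-5/4}+\delta^2t_k.$$
The minimum is of order $\delta^{10/9}$, attained for $t_k\asymp\delta^{-8/9}$.

On $K$, Theorem 2.7 and Lemma 4.2 give the bound $C(k^{-(5-3\alpha)/2}+\delta^2k^{1-\alpha})$. The stated choice of $k$ balances the two terms. $\square$

## 5. Examples

Let $\Omega=(0,1)^2$, $x_1=0$ and $x^\dagger(\zeta)=\sin(\pi\zeta_1)\sin(\pi\zeta_2)$. Then $e_1\in\mathcal R((A^*A)^p)$ for every $p$, and $R_1=-x^\dagger/(2\pi^2)$ has no zero in $\Omega$. Assumption 2.1 holds whenever $c_0\le4\pi^4\min_jr_j$.

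### 5.1. Blocks of equal size

If $r_j=1/l$ for all $j$, then $\bar B=A^*A$ and the mean error decays faster than every power of $k$. Nevertheless, by Theorem 2.6, no such partition has stochastic error $o(t_k^{-5/4})$.

Divide $\Omega$ into $2n$ vertical strips of equal width, and assign them alternately to two blocks. Then $\int_\Sigma|x^\dagger|^2d\sigma=n/2$. The term $m=1$ in (2.3) gives
$$\lim_{k\to\infty}t_k^{5/4}\,\mathbb E\|x_k-\mathbb Ex_k\|^2\ge\frac{c_*c_0^2}{8\pi^4}\,n.$$
Compare this with any fixed partition into many small equal squares, using common admissible step sizes. The limit (2.3) for the squares is finite. For large $n$, the two large blocks therefore eventually have the larger stochastic error. The improvement with block size reported in [1] thus depends on the shape of the blocks.

### 5.2. Blocks of unequal size

Cut $\Omega$ along the line $\zeta_1=a$, where $0<a<1$ and $a\ne1/2$. Then $\rho_1\ne\rho_2$ and the limit (2.2) is positive, so even the mean iterate converges only at the interface rate. If $e_1$ belonged to $\mathcal R(\bar B^{5/8})$, dominated convergence would give $\|\mathbb Ee_k\|^2=o(t_k^{-5/4})$. Hence
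$$e_1\in\bigcap_{p>0}\mathcal R((A^*A)^p),\qquad e_1\notin\mathcal R(\bar B^{5/8}).$$
The equivalence of the two source conditions in [1, Lemma 4.3], which holds for finitely many data, therefore fails in the continuous problem for every $p\ge5/8$.

## References

1. R. Wang, D.-H. Chen, T. Cheng, D. Jiang, Block stochastic gradient descent for linear ill-posed problems in Hilbert spaces under the power-type source condition, *Electron. Res. Arch.*, **34** (2026), 7779–7810.
2. H. W. Engl, M. Hanke, A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.
3. B. Jin, X. Lu, On the regularizing property of stochastic gradient descent, *Inverse Probl.*, **35** (2019), 015004.
4. S. Lu, P. Mathé, Stochastic gradient descent for linear inverse problems in Hilbert spaces, *Math. Comput.*, **91** (2022), 1763–1788.
5. Q. Jin, X. Lu, L. Zhang, Stochastic mirror descent method for linear ill-posed problems in Banach spaces, *Inverse Probl.*, **39** (2023), 065010.
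6. B. Jin, Z. Zhou, J. Zou, On the saturation phenomenon of stochastic gradient descent for linear inverse problems, *SIAM/ASA J. Uncertain. Quantif.*, **9** (2021), 1553–1588.
7. T. Jahn, L. Pillaud-Vivien, A. Schertzer, Minimax-optimal early stopping for SGD via the discrepancy principle, arXiv:2609.11273.
8. R. Berthier, F. Bach, P. Gaillard, Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model, *Adv. Neural Inf. Process. Syst.*, **33** (2020).
9. D. Needell, J. A. Tropp, Paved with good intentions: analysis of a randomized block Kaczmarz method, *Linear Algebra Appl.*, **441** (2014), 199–221.
10. J. Tang, K. Egiazarian, M. Golbabaee, M. Davies, The practicality of stochastic optimization in imaging inverse problems, arXiv:1910.10100.
11. M. Velikanov, D. Yarotsky, Universal scaling laws in the gradient descent training of neural networks, arXiv:2105.00507.
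12. M. Miranda Jr., D. Pallara, F. Paronetto, M. Preunkert, Short-time heat flow and functions of bounded variation in $\mathbb R^N$, *Ann. Fac. Sci. Toulouse Math.*, **16** (2007), 125–145.
13. F. Hernandez, Properties of a Hilbertian norm for perimeter, arXiv:1709.08262.
14. T. Beretti, L. Gennaioli, Fourier transform of BV functions and applications, arXiv:2407.13347.
15. D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.
16. J. M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Commun. Math. Phys.*, **34** (1973), 251–270.
17. L. Ambrosio, N. Fusco, D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.
18. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition, Wiley, 1971.
19. J. A. Nitsche, A. H. Schatz, Interior estimates for Ritz–Galerkin methods, *Math. Comput.*, **28** (1974), 937–958.
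20. N. Aronszajn, A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order, *J. Math. Pures Appl.*, **36** (1957), 235–249.
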